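\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\G}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent Proof: }
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\bf Set Tracking of Multi-agent Systems with Random-Walk Leaders: A $d+3$ Threshold and a Wiener Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when followers obeying the usual neighbor-based rule, with bounded weights and a dwell time, track the convex hull of persistently moving leaders exactly. The leaders perform independent random walks in $R^d$ with a common centered step law of bounded support and bounded density. On a periodic, jointly leader-connected network with state-independent weights and no disturbance, a follower reachable from at least $d+3$ leaders almost surely stays inside the hull from some time on. Every other follower attains the worst asymptotic error that the leaders' speed permits. For arbitrary uniformly jointly leader-connected switching with state-independent weights, a Wiener-type test decides tracking and gives the exact asymptotic error. We also obtain a necessary and sufficient series condition without uniformity, for bidirectional or acyclic networks in which a follower sees either all leaders or none. There, $(\log t)^{3+\varepsilon}$ communication rounds by time $t$ can suffice with $d+3$ leaders, while no schedule suffices with $d+2$.
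\end{abstract}

\section{Introduction}

In containment control, a few leaders mark out a region and the remaining agents try to stay in it using local information \cite{ji,cao}. The task is difficult when the leaders keep moving with velocities that nobody measures. Exact tracking is then usually obtained by adding discontinuous terms, and their continuous approximations leave a bounded error \cite{cao,li}. Sampled observations are treated in \cite{kia}, also with a bounded error, and unknown velocity bounds in \cite{nem}. Randomness has mostly entered this subject through the links \cite{lou} or the measurements \cite{zheng}.

For the plain neighbor-based rule, the role of connectivity was determined by Shi, Hong and Johansson \cite{shj}. They proved that set input-to-state stability with respect to the moving polytope of the leaders is equivalent to uniform joint connectivity. In bidirectional or acyclic networks, its integral version is equivalent to joint connectivity on every half-line, a condition that goes back to \cite{mor}. Exact tracking follows when the velocities vanish asymptotically in the first case, and when they are integrable in the second.

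Neither the number $k$ of leaders nor the dimension $d$ appears in these conditions. This is natural in a worst-case theory, because all the leaders may travel together as one point. Leaders that move independently drift apart, however, and their polytope may become thick enough to absorb the lag of a follower. We therefore ask: {\it how many independently wandering leaders must a follower hear from, and how often, for its tracking error to vanish?} We are not aware of earlier work on this question.

The closest results are probabilistic. By P\'olya's theorem \cite{pol}, three simple random walkers started together on the line meet simultaneously infinitely often, and four do not. This is the mechanism behind our threshold when $d=1$. Whether Brownian particles ever lie exactly in a common hyperplane is known from the theory of Wishart processes \cite{bru}. Benjamini, Pemantle and Peres \cite{bpp} gave a capacity test for a Markov chain to return to a point within a prescribed set of times. We use their combination of a first-entrance decomposition with a second moment bound. Here the walkers must approach a hyperplane that is not prescribed, each within its own time-varying tolerance. The main technical step is to show that an explicit kernel on the time axis still decides the matter.

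For the random-walk leaders specified in Section 2, our results are the following.
\begin{itemize}
\item Under uniform joint connectivity and state-independent weights, we give a necessary and sufficient condition for almost sure set tracking, and the exact asymptotic error of each undisturbed follower.
\item We deduce the threshold $d+3$. On periodic networks the asymptotic error is either zero or the deterministic worst case. In particular, the $d+1$ leaders that span a solid simplex give no improvement over a single leader.
\item For bidirectional or acyclic networks in which a follower sees all leaders or none, we determine exactly how rare communication may be. For $k\geq d+3$, no distributed causal law can do with less.
\end{itemize}

Section 2 states the model and Section 3 collects the estimates. Sections 4 and 5 treat uniform and non-uniform connectivity. Section 6 concludes, and the two capacity lemmas are proved in the Appendix.

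\section{Problem Formulation}

There are $n$ followers, forming the set $\mathcal V_F$, and $k$ leaders, forming the set $\mathcal V_L$. Their states are $x_i,y_j\in R^d$, where $d\geq1$. Information flows along the arcs of a switching digraph $\G_{\sigma(t)}$ from a finite family $\mathcal P$, and no arc enters a leader. The subgraph on the followers is $\G^F_{\sigma(t)}$, and $\G(I)$ is the union of the graphs used during an interval $I$. The followers and leaders with an arc to follower $i$ form the sets $N_i(\sigma(t))$ and $L_i(\sigma(t))$. We write $|x|_S$ for the distance from $x$ to a set $S$, and $\vee,\wedge$ for maximum and minimum.

The system, taken from \cite{shj}, is
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot y_j=u_j(t),\\[1mm]
\dot x_i=\sum\limits_{l\in N_i(\sigma(t))}a_{il}(x,y,t)(x_l-x_i)+\sum\limits_{j\in L_i(\sigma(t))}b_{ij}(x,y,t)(y_j-x_i)+w_i(t),
\end{array}\right.
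\end{equation}
with arbitrary deterministic initial states and locally integrable disturbances $w_i$. The target is the polytope $\LL(t)=co\{y_1(t),\dots,y_k(t)\}$. Three assumptions hold throughout.

\medskip
\noindent{\bf Assumption 1} (Dwell Time) The signal $\sigma$ is deterministic and right-continuous, and its switches are at least $\tau_D>0$ apart.

\noindent{\bf Assumption 2} (Bounded Weights) The weights are continuous, with $0<a_*\leq a_{il}\leq a^*$ and $0<b_*\leq b_{ij}\leq b^*$.

\noindent{\bf Assumption 3} (Random Velocities) For $t\in[m,m+1)$ and $m=0,1,\dots$, we have $u_j(t)=\xi_j(m)$. The $\xi_j(m)$ are independent copies of a vector $\xi$ with mean zero, compact support and a bounded density.
\medskip

The bound $b^*$ is not assumed in \cite{shj}. Weights that depend only on $t$ are called {\it state-independent}. We denote by $\bar u$ the largest norm of a point in the support of $\xi$, and by $\F_t$ the $\sigma$-field generated by the leaders' paths up to time $t$. After decreasing $\tau_D$, we can partition $[0,\infty)$ into {\it cells}, half-open intervals with lengths in $[\tau_D,1)$ on which $\sigma$ is constant.

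\begin{defn}
A graph is L-connected if every follower is reachable from some leader. The signal is jointly L-connected (JLC) if $\G([t,\infty))$ is L-connected for all $t$. Follower $i$ is uniformly $r$-led if, for some $T$, it is reachable from at least $r$ leaders in every $\G([t,t+T))$. The signal is uniformly jointly L-connected (UJLC) if every follower is uniformly $1$-led.
\end{defn}

\begin{defn}
Set tracking is achieved if $|x_i(t)|_{\LL(t)}\to0$ for every $i$. Follower $i$ is captured if $x_i(t)$ lies in the interior of $\LL(t)$ for all sufficiently large $t$.
\end{defn}

JLC, UJLC and set tracking are the notions of \cite{shj}. Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the data of the problem, but not on time or on the realization of the velocities.

\section{Distance and Flatness Estimation}

\subsection{The followers}

Along a solution, write the follower equations as $\dot x=-M(t)x+B(t)y+w$, with $M\in R^{n\times n}$ and $B\in R^{n\times k}$ acting on each coordinate. Then $M\one=B\one$ and $M_{ii}\leq\kappa\triangleq(n-1)a^*+kb^*$. The transition matrix $\Phi(t,s)$ of $-M$ is nonnegative. Put
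$$
g_i(t,s)\triangleq(\Phi(t,s)\one)_i,\qquad \Gamma_i(t)\triangleq\int_0^tg_i(t,s)\,ds .
$$
By comparison, $e^{-kb^*(t-s)}\leq g_i(t,s)\leq1$. In particular $\liminf_t\Gamma_i(t)\geq1/(kb^*)$.

Define the {\it influence matrix} $\Lambda=(\lambda_{ij})$ by
$$
\dot\Lambda=-M\Lambda+B,\qquad \lambda_{ij}(0)=1/k .
$$
Its entries are positive and its rows sum to one. For state-independent weights, $\Lambda$ and $\Gamma_i$ are deterministic.

Set $e_i\triangleq x_i-\sum_j\lambda_{ij}y_j$ and $\Pi(t,s)\triangleq\Phi(t,s)\Lambda(s)$. Since $\dot e=-Me-\Lambda u+w$,
\begin{equation}\label{err}
e_i(t)=\sum_l\Phi_{il}(t,0)e_l(0)-\sum_j\int_0^t\Pi_{ij}(t,s)u_j(s)\,ds+\sum_l\int_0^t\Phi_{il}(t,s)w_l(s)\,ds .
\end{equation}
Note that $\sum_j\Pi_{ij}=g_i$, that $\partial_s\Pi=\Phi B\geq0$, and that $|x_i(t)|_{\LL(t)}\leq|e_i(t)|$.

The first lemma says that a follower can leave the polytope only when the leaders are close to a hyperplane.

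\begin{lem}\label{geo}
If $x_i(t)$ is not in the interior of $\LL(t)$, then some hyperplane $H$ satisfies $|y_j(t)|_H\leq|e_i(t)|/\lambda_{ij}(t)$ for all $j$.
\end{lem}
\pf There is a unit vector $v$ with $\ip{v}{y_j-x_i}\geq0$ for all $j$. Let $H$ pass through $x_i$ with normal $v$. Then $\sum_j\lambda_{ij}|y_j|_H=-\ip{v}{e_i}\leq|e_i|$. \eop

The columns of $\Lambda$ and the vector $\one-g(\cdot,s)$ are nonnegative solutions of $\dot\zeta=-M\zeta+B\eta$, where $\eta$ is a coordinate vector or $\one$, respectively. Extend $\zeta$ to the leaders by $\zeta_j=\eta_j$. We always have $\dot\zeta_i\geq-\kappa\zeta_i$, and an arc $(l,i)$ adds at least $(a_*\wedge b_*)\zeta_l$ to the right side. Hence, with $\vartheta\triangleq e^{-\kappa}\min\{1,a_*\tau_D,b_*\tau_D\}$,
\begin{align}
\zeta_i(t)&\geq e^{-\kappa(t-s)}\zeta_i(s) &&\mbox{for } t\geq s,\label{keep}\\
\zeta_i(s')&\geq\vartheta\,\zeta_l(s) &&\mbox{if $(l,i)$ is an arc on the cell }[s,s').\label{pass}
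\end{align}

\begin{lem}\label{uni}
If the signal is UJLC, then $g_i(t,s)\leq Ce^{-c(t-s)}$ for all $i$. If follower $i$ is uniformly $r$-led, then at every time at least $r$ of the numbers $\lambda_{ij}(t)$ exceed $c$.
\end{lem}
\pf Let $T'=(T+2)n|\mathcal P|$. Cut $[s,s+T')$ into pieces of length $T+2$, and take the central window of length $T$ in each. A cell meeting a window lies in the corresponding piece. Some $n$ windows have the same union graph.

A path from leader $j$ to $i$ in this graph has at most $n$ arcs, and we traverse them in successive windows. By (\ref{keep}) and (\ref{pass}),
$$
\zeta_i(s+T')\geq\vartheta^ne^{-\kappa T'}\eta_j .
$$
Taking $\zeta=\one-g(\cdot,s)$ gives $\|\Phi(s+T',s)\|_\infty\leq1-c$, and so the first claim. Taking the columns of $\Lambda$ gives the second for $t\geq T'$. For $t<T'$ it follows from (\ref{keep}). \eop

The first claim is the contraction estimate of \cite{shj}. With (\ref{err}), it bounds $e$ by a deterministic constant when the signal is UJLC and $w$ is bounded.

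\subsection{The leaders}

Let $S_h$ denote a sum of $h\geq1$ independent copies of $\xi$.

\begin{lem}\label{rw}
(a) $\PP(|z+S_h|_H\leq\beta)\leq C\beta/\sqrt h$ for every point $z$, hyperplane $H$ and $\beta>0$.

(b) For every $A$ there are $h_0\geq1$ and $c>0$ such that, for $h\geq h_0$, the density of $S_h$ is at least $ch^{-d/2}$ on the ball $\{|z|\leq A\sqrt h\}$.

(c) $\EE\max_{l\leq h}|S_l|^q\leq C_qh^{q/2}$ for every $q\geq0$.

(d) Let $r>d$, let $z_1,\dots,z_r\in R^d$, and let $S_h^1,\dots,S_h^r$ be independent copies of $S_h$. The probability that all $z_j+S_h^j$ are within $\beta$ of a common hyperplane is at most $C(\beta/\sqrt h)^{r-d}$, uniformly in the $z_j$.
\end{lem}
\pf For $\beta\geq1$, (a) follows from the Berry--Esseen theorem \cite{dur} applied to the normal component. For $\beta<1$, the first $h-1$ steps must end within $1+\bar u$ of $H$, and the last step then succeeds with probability at most $C\beta$.

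The local limit theorem \cite[Theorem 19.1]{br} says that the density of $S_h/\sqrt h$ converges uniformly to a nondegenerate Gaussian density. This gives (b). Part (c) follows from Burkholder's inequality.

In (d) the points are almost surely in general position. If they lie in a slab of width $2\beta$, their centroid is within $\beta$ of the hyperplane $H'$ of some facet of their hull. All the points are on one side of $H'$, so their distances to it sum to at most $r\beta$. Now $H'$ is spanned by $d$ of the points. Condition on these, apply (a) to the other $r-d$, and sum over the choices of $d$ points. \eop

For $\rho\in[1,\infty)^k$, call the leaders {\it $\rho$-flat} at time $t$ if some hyperplane $H$ satisfies $|y_j(t)|_H\leq\rho_j$ for all $j$. A {\it profile} on a set $E\subset[1,\infty)$ is a deterministic map $\rho:E\to[1,\infty)^k$. Its entries in increasing order are $\rho_{(1)}(t)\leq\dots\leq\rho_{(k)}(t)$.

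For $Q\in\{1,2,4,\dots\}$ and $s,t\in E_Q\triangleq E\cap[Q,2Q)$, define
\begin{equation}\label{ker}
K_Q(s,t)\triangleq\prod_{l=d+1}^k\max\Big\{1,\ \frac{\sqrt Q}{\rho_{(l)}(s)\vee\rho_{(l)}(t)\vee\sqrt{|t-s|}}\Big\},
\end{equation}
where an empty product equals one.

\begin{defn}
The energy of a finitely supported measure $\mu$ on $E_Q$ is $\sum_{s,t}K_Q(s,t)\mu(s)\mu(t)$. The capacity $\cp_Q(E,\rho)$ is the supremum of the reciprocal energies of such probability measures, and is zero if $E_Q$ is empty. The set $E$ is thin for $\rho$ if
$$
\sum_{Q=1,2,4,\dots}\cp_Q(E,\rho)<\infty,
$$
and thick otherwise.
\end{defn}

Capacity increases with $E$ and with $\rho$. Multiplying $\rho$ by a constant changes it by a bounded factor. If $E_Q$ is split into $J$ parts, one of them has at least $J^{-2}$ times its capacity, as is seen by restricting $\mu$ to a part of mass at least $1/J$.

The next two lemmas show that thickness decides whether flatness recurs. They are proved in Appendices A.1 and A.2.

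\begin{lem}\label{up}
Let $E\subset\mathbb N$ and $R\geq1$. Then
$$
\PP\big(\mbox{the leaders are $R\rho(t)$-flat at some }t\in E_Q\big)\leq C_R\,\cp_Q(E,\rho).
$$
Hence, if $E$ is thin, almost surely only finitely many $t\in E$ have this property.
\end{lem}

\begin{lem}\label{low}
Let $E\subset\mathbb N$ be thick for $\rho$. Fix a unit vector $v_0$, a number $\varepsilon\in(0,1)$, an integer $J\geq1$ and a Borel set $U$ with $\PP(\xi\in U)>0$. Almost surely, infinitely many $t\in E$ satisfy both of the following.

(i) There are a unit vector $v$ and a real number $\alpha$ such that $|v-v_0|\leq\varepsilon$ and $0\leq\ip{v}{y_j(t)}-\alpha\leq\varepsilon\rho_j(t)$ for all $j$.

(ii) $u_j(s)\in U$ for all $j$ and all $s\in[t-J,t+1)$.
\end{lem}

The critical case is covered by a short computation.

\begin{lem}\label{crit}
Suppose that $k\leq d+2$, or that $\rho_{(d+3)}(t)\geq c\sqrt t$ for all large $t\in E$. Suppose also that, for all large $Q$, $E_Q$ contains at least $cQ/\log Q$ points at mutual distances at least $c\log Q$. Then $E$ is thick.
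\end{lem}
\pf We have $K_Q(s,t)\leq CQ/(1\vee|t-s|)$. The uniform measure on the given points therefore has energy at most
$$
\frac{C\log Q}{Q}\Big(Q+\sum_{1\leq a\leq CQ}\frac{Q}{a\log Q}\Big)\leq C\log Q .
$$
The sum of $1/\log Q$ over $Q=2,4,8,\dots$ diverges. \eop

\section{Uniform Connectivity and Set Tracking}

\subsection{Main results}

Associate with follower $i$ the profile and the time sets
$$
\rho^i(t)\triangleq\big(1/\lambda_{i1}(t),\dots,1/\lambda_{ik}(t)\big),\qquad E^i(\gamma)\triangleq\{t\geq1:\Gamma_i(t)\geq\gamma\}.
$$

\begin{theorem}\label{main}
Let the signal be UJLC and the weights state-independent. Fix a follower $i$.

(i) If $[1,\infty)$ is thin for $\rho^i$, then almost surely follower $i$ is captured, for every bounded $w$.

(ii) If $[1,\infty)$ is thick for $\rho^i$ and $w=0$, then almost surely
$$
\limsup_{t\to\infty}|x_i(t)|_{\LL(t)}=\bar u\cdot\sup\{\gamma\geq0:E^i(\gamma)\mbox{ is thick for }\rho^i\}\geq\frac{\bar u}{kb^*}.
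$$
\end{theorem}

Thus, for $w=0$, set tracking has probability one if $[1,\infty)$ is thin for every $\rho^i$, and probability zero otherwise. The same estimates give conditions on the graphs alone, valid also for state-dependent weights.

\begin{coro}\label{graph}
Let the signal be UJLC, with any weights satisfying Assumption 2.

(i) Suppose that follower $i$ is uniformly $r$-led with $r\geq d+3$, and that $w$ is bounded. Then $i$ is almost surely captured. The probability that it is outside the interior of the polytope at some time after $t$ is $O(t^{-(r-d-2)/2})$.

(ii) Suppose that, for some $t_0$, follower $i$ is reachable from at most $d+2$ leaders in $\G([t_0,\infty))$, and that $w=0$. Then almost surely $\limsup_t|x_i(t)|_{\LL(t)}\geq\bar u/(kb^*)$.
\end{coro}

\begin{coro}\label{per}
Let the signal be JLC, let the weights be state-independent, and let both be periodic with a common period. Let $w=0$, and let $r_i$ be the number of leaders from which $i$ is reachable in $\G([0,\infty))$. Almost surely,
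$$
\limsup_{t\to\infty}|x_i(t)|_{\LL(t)}=
\begin{cases}0,& r_i\geq d+3,\\ \bar u\,\limsup_{t\to\infty}\Gamma_i(t),& r_i\leq d+2.\end{cases}
$$
\end{coro}

\begin{remark}
The second value is the worst case over all leader motions of speed at most $\bar u$. Indeed, (\ref{err}) gives $|x_i(t)|_{\LL(t)}\leq\bar u\Gamma_i(t)+o(1)$ for every such motion, with equality when the leaders coincide and travel along a line at full speed. For a fixed network the value is $\bar u(M^{-1}\one)_i$. In the plane, therefore, four leaders leave the same asymptotic error as one, and five remove it.
\end{remark}

The test also resolves cases between the two parts of Corollary \ref{graph}. Here is one with a sharp constant.

\begin{coro}\label{robin}
Let $n=1$, $k\geq d+3$, $w=0$ and $b_{1j}=1$. Fix $\theta>0$, and put $s_0=2$ and $s_{q+1}=s_q+\theta\log s_q$. Suppose that the follower sees one leader at a time, and passes cyclically to the next at each $s_q$. If $\theta<1/(2d+4)$, it is almost surely captured. If $\theta\geq1/(2d+4)$, then almost surely $\limsup_t|x_1(t)|_{\LL(t)}=\bar u$.
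\end{coro}

\subsection{Proofs}

\noindent{\bf Proof of Theorem \ref{main}}: Fix $\gamma\geq0$, and let $\hat E$ be the set of integer parts of the points of the closed set $E^i(\gamma)$. For $m\in\hat E$, let $t_m$ be the first point of $E^i(\gamma)$ in $[m,m+1)$, and put $\hat\rho(m)=\rho^i(t_m)$. By (\ref{keep}),
\begin{equation}\label{round}
\rho^i(t)\leq e^\kappa\hat\rho(m),\qquad t\in E^i(\gamma)\cap[m,m+1).
\end{equation}
All profile entries are at least one. So transporting a measure by $t\mapsto\lfloor t\rfloor$, or by $m\mapsto t_m$, multiplies its energy by at most a constant. Hence $E^i(\gamma)$ is thin for $\rho^i$ if and only if $\hat E$ is thin for $\hat\rho$.

{\it The thin case.} Suppose that $x_i(t)$ is not interior to $\LL(t)$ for some $t\in E^i(\gamma)\cap[m,m+1)$. By Lemma \ref{geo} and (\ref{round}), the leaders are $R\hat\rho(m)$-flat at time $m$, for any integer $R\geq e^\kappa\sup_t|e_i(t)|+\bar u$. Apply Lemma \ref{up} to every integer $R$. Almost surely, the follower is in the interior at all large $t\in E^i(\gamma)$.

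With $\gamma=0$ this proves (i). If $w=0$, then at times outside $E^i(\gamma)$ we have $|e_i(t)|\leq\bar u\gamma+o(1)$ by (\ref{err}). This proves the upper bound in (ii).

{\it The thick case.} Let $\bar uv_0$ be a point of the support of $\xi$ with $|v_0|=1$, and let $U$ be the ball of radius $\varepsilon$ around it. Take $m\in\hat E$, $v$ and $\alpha$ from Lemma \ref{low}, and put
$$
t=t_m,\qquad \alpha'=\alpha+(t-m)\bar u\ip{v}{v_0}-\varepsilon .
$$
The velocities on $[m,t]$ lie in $U$, so $0\leq\ip{v}{y_j(t)}-\alpha'\leq\varepsilon\hat\rho_j(m)+2\varepsilon$. Since $\lambda_{ij}(t)\hat\rho_j(m)\leq1$,
$$
|x_i(t)|_{\LL(t)}\geq\alpha'-\ip{v}{x_i(t)}\geq-\ip{v}{e_i(t)}-(k+2)\varepsilon .
$$
We have $\ip{v}{u_j}\geq\bar u-(\bar u+1)\varepsilon$ on $[t-J,t]$, and $\ip{v}{u_j}\geq-\bar u$ before that. Thus (\ref{err}) and Lemma \ref{uni} yield
\begin{equation}\label{out}
|x_i(t)|_{\LL(t)}\geq\bar u\Gamma_i(t)-C\varepsilon-Ce^{-cJ}-Ce^{-ct},
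\end{equation}
with constants independent of $\varepsilon$ and $J$.

This holds for infinitely many $m$, and $\Gamma_i(t_m)\geq\gamma$. Letting $\varepsilon\to0$ and $J\to\infty$ along sequences shows that the upper limit is almost surely at least $\bar u\gamma$. Finally, if $\gamma<1/(kb^*)$ then $E^i(\gamma)$ contains a half-line, so it is thick under the hypothesis of (ii). \eop

\noindent{\bf Proof of Corollary \ref{graph}}: (i) Suppose that $i$ is outside the interior at some time in $[m,m+1)$. By Lemmas \ref{geo} and \ref{uni}, some $r$ leaders are within $C$ of a hyperplane at time $m$. By Lemma \ref{rw}(d), this has probability at most $Cm^{-(r-d)/2}$. Sum over $m\geq\lfloor t\rfloor$.

(ii) Let $\mathcal S$ be the set of leaders that reach $i$ in $\G([t_0,\infty))$. For $j\notin\mathcal S$ and $s\geq t_0$ we have $(\Phi(t,s)B(s))_{ij}=0$, so
$$
\lambda_{ij}(t)\leq g_i(t,t_0)\leq Ce^{-ct}.
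$$
Put $\hat\rho_j(m)=1$ for $j\in\mathcal S$ and $\hat\rho_j(m)=m$ otherwise. Then $\mathbb N$ is thick for $\hat\rho$ by Lemma \ref{crit}, and $\lambda_{ij}(m)\hat\rho_j(m)\leq1$ for large $m$. The derivation of (\ref{out}) is pathwise, so it applies with $t=m$. Now use $\liminf_t\Gamma_i(t)\geq1/(kb^*)$. \eop

\noindent{\bf Proof of Corollary \ref{per}}: The signal is UJLC and $i$ is uniformly $r_i$-led, which settles the case $r_i\geq d+3$.

Let $r_i\leq d+2$ and $0\leq\gamma<\limsup_t\Gamma_i(t)$. Adding a period to $t$ cannot decrease $\Gamma_i(t)$, so $E^i(\gamma)$ contains an infinite arithmetic progression. All but $r_i$ entries of $\rho^i$ grow exponentially, as shown above. So $E^i(\gamma)$ is thick by Lemma \ref{crit}. For $\gamma>\limsup_t\Gamma_i(t)$ it is bounded, hence thin. Apply Theorem \ref{main}(ii). \eop

\noindent{\bf Proof of Corollary \ref{robin}}: Here $\Gamma_1(t)\to1$, and
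$$
\lambda_{1j}(t)=\frac{e^{-t}}k+\int_0^te^{s-t}\,1\{j\in L_1(\sigma(s))\}\,ds .
$$
The last $k+1$ slots that begin before $t$ have length $\theta\log t+o(1)$. For large $t$ and $l\leq k$, the interval $[t-(l-1)\theta\log t-3,\,t]$ thus gives at least one unit of time to each of $l$ leaders. Therefore $\rho^1_{(l)}(t)\leq Ct^{\theta(l-1)}$.

At $t=s_q$, the leaders not seen in the last $l-1$ slots have total influence at most $Ct^{-\theta(l-1)}$. Hence $\rho^1_{(l)}(s_q)\geq cs_q^{\theta(l-1)}$. If $\theta(d+2)\geq1/2$, Lemma \ref{crit} shows that $\{s_q\}$ is thick, and so is every half-line.

If $\theta(d+2)<1/2$, put $\beta=Q^{\theta(d+2)}$ and cover $[Q,2Q)$ by $O(Q/\beta^2)$ disjoint intervals of length $\beta^2$. Within each, $K_Q\geq c(\sqrt Q/\beta)^3$. By the Cauchy--Schwarz inequality, every probability measure has energy at least $c\sqrt Q/\beta$. The capacities are therefore summable. In both cases Theorem \ref{main} gives the claim. \eop

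\section{Non-uniform Connectivity and Set Tracking}

\subsection{Main results}

A follower deep inside a large polytope can go without information for a long time. To measure how long, divide a JLC signal into {\it rounds}. Put $T_0=0$, let $T_{m+1}$ be the least integer $t>T_m$ for which $\G([T_m,t))$ is L-connected, and write $\Delta_m=T_{m+1}-T_m$. Define
$$
\Sigma(r)\triangleq\sum_{m\geq0}\Big(\frac{\Delta_m}{T_{m+1}}\Big)^{(r-d)/2}.
$$
The product $\prod_{m\geq1}(1-\Delta_m/T_{m+1})$ telescopes to zero, so $\Sigma(r)=\infty$ whenever $r\leq d+2$. The weights may depend on the state throughout this section.

\begin{theorem}\label{suff}
Let the signal be JLC. Suppose that every $\G^F_{\sigma(t)}$ is bidirectional, or that $\G^F([0,\infty))$ is acyclic. Suppose that every nonempty $L_i(\sigma(t))$ has at least $r$ elements, and that $\Sigma(r)<\infty$. Then almost surely all followers are captured, for every integrable $w$.
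\end{theorem}

The converse needs no restriction on the graphs, and it is not specific to (\ref{sys}). Call a follower law {\it distributed and causal} if it has the following property: whenever $s$ is an integer and no leader reaches $i$ in $\G([s,t))$, the position $x_i(t)$ is $\F_s$-measurable. Such a law may use memory, unbounded speeds and knowledge of $\sigma$.

\begin{theorem}\label{nec}
Let the signal be JLC with $\Sigma(k)=\infty$. Then system (\ref{sys}) with $w=0$ almost surely fails to achieve set tracking. If moreover $k\geq d+3$, then almost surely
$$
\limsup_{t\to\infty}\max_i|x_i(t)|_{\LL(t)}=\infty,
$$
both for this system and for every distributed causal law.
\end{theorem}

Taking $r=k$ gives an exact criterion.

\begin{coro}
Let the signal be JLC, let the follower graphs be bidirectional or have an acyclic union, and let $w=0$. Suppose that at each time each follower sees all leaders or none. Then set tracking has probability one if $\Sigma(k)<\infty$, and probability zero otherwise.
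\end{coro}

\begin{remark}
Let $k\geq d+3$ and $T_m=\lceil\exp(m^\chi)\rceil$ for large $m$, with $0<\chi<1$. Then $\Sigma(k)<\infty$ exactly when $\chi<1-2/(k-d)$. In the setting of the corollary, $d+3$ leaders can therefore be tracked with $O((\log t)^{3+\varepsilon})$ short bursts of communication up to time $t$. With $d+2$ leaders, even permanent all-to-all communication fails for (\ref{sys}).
\end{remark}

\subsection{Proofs}

Part (a) of the next lemma is the contraction behind the bidirectional and acyclic theorems of \cite{shj}. We adapt the argument given there to our rounds.

\begin{lem}\label{jlc}
Under the graph hypotheses of Theorem \ref{suff}, the following hold.

(a) There is $\delta\in(0,1)$ with $\|\Phi(T_m,T_l)\|_\infty\leq C\delta^{m-l}$ for all $l\leq m$.

(b) For all $i$ and $t$, at least $r$ of the numbers $\lambda_{ij}(t)$ exceed $c$.
\end{lem}
\pf (a) Let $\zeta=\one-g(\cdot,T_l)$. For $q=0,\dots,n$ we construct a cell endpoint $s_q\in[T_l,T_{l+2q+1}]$ and a set $\mathcal A_q$ of $q$ followers on which $\zeta(s_q)\geq\vartheta^q$. Start with $\mathcal A_0=\emptyset$ and the first cell endpoint $s_0\geq T_l$.

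In the bidirectional case, let $[s,s')$ be the first cell with $s\geq s_q$ that has an arc from $\mathcal A_q\cup\mathcal V_L$ to some follower $i\notin\mathcal A_q$. In the acyclic case, add the followers in topological order. Let $i$ be the next one, and let $[s,s')$ be the first cell with $s\geq s_q$ that has an arc entering $i$. This arc also comes from $\mathcal A_q\cup\mathcal V_L$.

In both cases the round starting at $T_{l+2q+1}$ contains such an arc, so $s'\leq T_{l+2q+3}$. During $[s_q,s)$ no arc enters $\mathcal A_q$ from the other followers, so the minimum of $\zeta$ on $\mathcal A_q$ does not decrease. By (\ref{keep}) and (\ref{pass}), we may take $s_{q+1}=s'$ and $\mathcal A_{q+1}=\mathcal A_q\cup\{i\}$. It follows that $\|\Phi(T_{l+2n+1},T_l)\|_\infty\leq1-\vartheta^n$, which gives (a).

(b) Let $\eta$ be the indicator vector of any $k-r+1$ leaders, and let $c_0=b_*/(kb^*)$. Every nonempty $L_i$ contains one of these leaders, so $B\eta\geq c_0B\one$. The vector $\Lambda\eta-c_0\one$ is initially nonnegative and solves $\dot\zeta=-M\zeta+B\eta-c_0B\one$. Hence it stays nonnegative. So the $k-r+1$ smallest entries in each row of $\Lambda$ sum to at least $c_0$, and the $r$th largest is at least $c_0/k$. \eop

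\noindent{\bf Proof of Theorem \ref{suff}}: Put $p=r-d\geq3$. Let $O_l$ be the largest diameter of a leader's path during $[T_l,T_{l+1}]$. Since $\Pi(t,\cdot)$ is nonnegative and nondecreasing, integration by parts gives, for $s_1\leq s_2\leq t$,
$$
\Big|\sum_j\int_{s_1}^{s_2}\Pi_{ij}(t,s)u_j(s)\,ds\Big|\leq g_i(t,s_2)\max_j\max_{s\in[s_1,s_2]}|y_j(s)-y_j(s_2)| .
$$
Apply this to each round in (\ref{err}). By Lemma \ref{jlc}(a),
$$
|e_i(t)|\leq C+C\sum_{l\leq m}\delta^{m-l}O_l,\qquad t\in[T_m,T_{m+1}].
$$

Suppose that some follower is outside the interior at such a time $t$. By Lemmas \ref{geo} and \ref{jlc}(b), some $r$ leaders are within $C|e_i(t)|+O_m$ of a hyperplane at time $T_{m+1}$. Thus, for an integer $R$ that may depend on $\int_0^\infty|w|$ but not on $m$, one of the events
$$
\Omega_{m,l}=\big\{\mbox{some $r$ leaders are within $R\delta^{(m-l)/2}(1+O_l)$ of a hyperplane at time }T_{m+1}\big\}
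$$
with $l\leq m$ occurs.

Because $\Delta_l/T_{l+1}\to0$, for large $m$ we have $\Delta_l\leq T_{m+1}/2$ for all $l\leq m$. Condition on the velocities in round $l$, which determine $O_l$. Lemma \ref{rw}(d) with $h=T_{m+1}-\Delta_l$, followed by Lemma \ref{rw}(c), gives
$$
\PP(\Omega_{m,l})\leq C_R\,\delta^{p(m-l)/2}\,\frac{\EE(1+O_l)^p}{T_{m+1}^{p/2}}\leq C_R\,\delta^{p(m-l)/2}\Big(\frac{\Delta_l}{T_{l+1}}\Big)^{p/2}.
$$
These bounds are summable over all pairs $l\leq m$. The Borel--Cantelli lemma, applied for every integer $R$, finishes the proof. \eop

\noindent{\bf Proof of Theorem \ref{nec}}: First let $k\leq d+2$. By Lemma \ref{crit}, $\mathbb N$ is thick for $\rho\equiv\one$. Apply Lemma \ref{low} with $v_0$ and $U$ as in the proof of Theorem \ref{main}. On infinitely many intervals $[m,m+1]$, all leaders satisfy
$$
|\ip{v}{y_j(t)}-\alpha(t)|\leq2\varepsilon,\qquad \alpha(t)\triangleq\alpha+(t-m)\bar u\ip{v}{v_0}.
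$$
If set tracking held, then for large such $m$ all followers would satisfy the same bound with $3\varepsilon$. By (\ref{sys}), $|\ip{v}{\dot x_i}|\leq6\kappa\varepsilon$ on the interval. Hence
$$
\bar u(1-\varepsilon)\leq\alpha(m+1)-\alpha(m)\leq6(1+\kappa)\varepsilon,
$$
which is false for small $\varepsilon$.

Now let $p=k-d\geq3$, and fix a large $\Delta_*$. The rounds with $\Delta_m<\Delta_*$ contribute a finite amount to $\Sigma(k)$, since $T_{m+1}>m$. Put
$$
E=\{T_m:m\geq1,\ \Delta_m\geq\Delta_*\},\qquad \rho_j(T_m)=\sqrt{\Delta_m}.
$$
We show that $E$ is thick. For $T_m\in E_Q$ let $\bar\Delta_m=\Delta_m\wedge Q$, and let $W_Q=\sum_{T_m\in E_Q}(\bar\Delta_m/Q)^{p/2}$. Since $\bar\Delta_m/Q\geq\Delta_m/T_{m+1}$, we have $\sum_QW_Q=\infty$. The probability measure $\mu(T_m)=(\bar\Delta_m/Q)^{p/2}/W_Q$ has energy at most
$$
\frac2{W_Q}\sum_m\mu(T_m)\sum_{l:\,\bar\Delta_l\leq\bar\Delta_m}\Big(\frac{\bar\Delta_l}{\bar\Delta_m\vee|T_m-T_l|}\Big)^{p/2}.
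$$
The intervals $[T_l,T_l+\bar\Delta_l)$ are disjoint. So the indices $l$ in the inner sum with $\lfloor|T_m-T_l|/\bar\Delta_m\rfloor=a$ have $\sum\bar\Delta_l\leq4\bar\Delta_m$. The inner sum is therefore at most $4\sum_{a\geq0}(1\vee a)^{-p/2}<\infty$. Hence $\cp_Q(E,\rho)\geq cW_Q$, and $E$ is thick.

By Lemma \ref{low}, almost surely for infinitely many $T_m\in E$ the leaders lie in a slab
$$
0\leq\ip{v}{y_j(T_m)}-\alpha\leq\sqrt{\Delta_m},
$$
which can be chosen $\F_{T_m}$-measurably. Put $t'=T_{m+1}-1$. By Lemma \ref{rw}(b), with conditional probability at least $c$ every leader advances by at least $3\sqrt{\Delta_m}$ in direction $v$ between $T_m$ and $t'$. By the conditional Borel--Cantelli lemma \cite{dur}, this happens in infinitely many of these rounds.

By the minimality of $T_{m+1}$, the set $\mathcal W$ of followers that no leader reaches in $\G([T_m,t'))$ is nonempty, and no arc enters it. For system (\ref{sys}), $\max_{i\in\mathcal W}\ip{v}{x_i}$ does not increase on $[T_m,t']$. If it exceeds $\alpha+2\sqrt{\Delta_m}$ at $T_m$, the error at $T_m$ is at least $\sqrt{\Delta_m}$. Otherwise the error at $t'$ is at least $\sqrt{\Delta_m}$.

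For a distributed causal law, fix $i\in\mathcal W$. Since $x_i(t')$ is $\F_{T_m}$-measurable, we may orient the slab beforehand so that $\ip{v}{x_i(t')}-\alpha\leq\sqrt{\Delta_m}/2$. The same advance of the leaders then gives an error of at least $\sqrt{\Delta_m}$ at $t'$.

In both cases the upper limit is at least $\sqrt{\Delta_*}$, and $\Delta_*$ is arbitrarily large. \eop

\section{Conclusions}

For independent random-walk leaders, exact set tracking by the neighbor-based rule depends on how often the leaders come close to a common hyperplane. Under uniform joint connectivity and state-independent weights, this gave a capacity test, the exact asymptotic error and the threshold $d+3$. Without uniformity it gave a series criterion, which is exact for bidirectional or acyclic networks whose followers see all leaders or none. We have not treated velocities with long-range correlations, nor obtained an exact criterion for general JLC digraphs.

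\section*{Appendix}

\noindent{\bf A.1\quad Proof of Lemma \ref{up}}
\medskip

{\it Reductions.} We may take $R=1$. Split $E_Q$ according to a permutation that sorts $\rho(t)$ and the number of entries that are at most $\sqrt Q$. There are boundedly many parts, so it suffices to treat one nonempty part.

If at most $d$ entries are at most $\sqrt Q$, the capacity is one and there is nothing to prove. Otherwise discard the leaders with larger entries and renumber the rest. Round the entries up to powers of two, and raise the first $d$ to the value of the next. This enlarges the event and changes the kernel by a bounded factor. So we may assume that $p\triangleq k-d\geq1$, that
$$
1\leq\rho_1(t)=\dots=\rho_{d+1}(t)\leq\dots\leq\rho_k(t)\leq2\sqrt Q
$$
are powers of two, and that the kernel is
$$
K(s,t)=\prod_{l>d}\frac{\sqrt Q}{\rho_l(s)\vee\rho_l(t)\vee\ell},\qquad \ell=\ell(s,t)\triangleq\rho_1(s)\vee\rho_1(t)\vee\sqrt{|t-s|}.
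$$

Let $\tau$ be the first time $t$ in the part at which the leaders are $\rho(t)$-flat. Let $\nu(s)=\PP(\tau=s)$, with total mass $|\nu|$ and energy $I$. It suffices to prove $I\leq C|\nu|$, for then $\nu/|\nu|$ has energy at most $C/|\nu|$.

Fix $A\geq1$, to be chosen later. Call a pair $(s,t)$ {\it close} if $\rho_l(s)\vee A\ell=\rho_l(t)\vee A\ell$ for all $l$. Let $I_A$ be the contribution of the close pairs to $I$.

\medskip
{\it Step 1: $I_A\leq C_A|\nu|$.} There are $A'$ and $c_A>0$ such that, for unit vectors $v$, integers $h\geq1$ and $\beta\geq1$,
\begin{equation}\label{loc}
\PP\big(|z+\ip{v}{S_h}|\leq A'\beta\big)\geq\frac{c_A\beta}{\beta\vee\sqrt h}\qquad\mbox{if }|z|\leq(A+2)(\beta\vee\sqrt h).
\end{equation}
To see this, take $h_0$ from Lemma \ref{rw}(b) for the constant $A+4$. If $h\geq h_0\beta^2$, integrate the density over a cylinder of height $2\beta$ and radius $\sqrt h$ centered at $-zv$. If $h<h_0\beta^2$, Chebyshev's inequality gives probability at least $1/2$ for large $A'$.

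Put $\hat t=t+\rho_1(t)^2$, an integer in $(Q,6Q)$. Fix $t$, write $\beta_j=\rho_j(t)$, and let $D(s)=\sqrt Q+\max_j\max_{m\leq s}|y_j(m)|$. We measure the set of hyperplanes near the leaders at time $\hat t$ by
$$
X=D(\hat t)^{d-1}\int_{|v|=1}\int_{-\infty}^{\infty}\prod_{j=1}^k\frac{1\{|\ip{v}{y_j(\hat t)}-\alpha|\leq A'\beta_j\}}{\beta_j}\,d\alpha\,dv ,
$$
where $dv$ is surface measure, or counting measure if $d=1$.

The inner integral is at most
$$
2A'\prod_{j\geq2}\beta_j^{-1}\,1\{|\ip{v}{y_j(\hat t)-y_1(\hat t)}|\leq2A'\beta_j\}.
$$
Split the steps before $\hat t$ into two halves. Then $D(\hat t)\leq D'+D''$, where each term depends on one half only and has $(d-1)$th moment at most $CQ^{(d-1)/2}$. Given either half and the whole path of leader 1, the displayed product has expectation at most $C_AQ^{-(k-1)/2}$, by Lemma \ref{rw}(a). Therefore
\begin{equation}\label{EX}
\EE X\leq C_AQ^{-p/2}.
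\end{equation}

Now let $(s,t)$ be close, with $\hat s\leq\hat t$. Put $h=\hat t-s$ and $\omega_j=\beta_j\vee\sqrt h$. Then $h\geq\rho_1(s)^2$ and $t-s=h-\beta_1^2$, so $\ell\leq\omega_1\leq\sqrt2\,\ell$. Consequently
$$
\rho_j(s)\leq A\omega_j\quad\mbox{for all }j,\qquad K(s,t)\leq CQ^{p/2}\prod_{l>d}\omega_l^{-1}.
$$

On $\{\tau=s\}$, let $\{\ip{v_1}{\cdot}=\alpha_1\}$, with $|v_1|=1$, be a hyperplane witnessing flatness. Every $(v,\alpha)$ with $|v-v_1|\leq\omega_1/D(s)$ and $|\alpha-\alpha_1|\leq\omega_1$ satisfies $|\ip{v}{y_j(s)}-\alpha|\leq(A+2)\omega_j$ for all $j$. Since $\omega_1\leq3D(s)$, these pairs have measure at least $c\,\omega_1^dD(s)^{1-d}$. Use (\ref{loc}), the independence of the leaders and $D(\hat t)\geq D(s)$. On $\{\tau=s\}$ we obtain
$$
\EE(X\mid\F_s)\geq c_A\,\omega_1^d\prod_{j=1}^k\omega_j^{-1}=c_A\prod_{l>d}\omega_l^{-1}\geq c_AQ^{-p/2}K(s,t).
$$
The events $\{\tau=s\}$ are disjoint. By (\ref{EX}), the sum of $K(s,t)\nu(s)$ over these $s$ is at most $C_A$. Multiplying by $\nu(t)$, summing over $t$ and using symmetry proves Step 1.

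\medskip
{\it Step 2: for a suitable $A$, $I\leq CI_A$.} For an integer $q\geq0$, give each $t$ with $\rho_1(t)\leq2^q$ the {\it $q$-label} $(a,f)$, where
$$
a=\lfloor t/4^q\rfloor,\qquad f=\big(\log_2(\rho_l(t)\vee2^q)\big)_{l>d}\in\mathbb Z^p .
$$
Let $\psi_q(a,f)$ be $2^{-\|f\|_1/2}$ times the $\nu$-mass of the times with this $q$-label.

Given any pair $(s,t)$, choose $q$ with $\ell\leq2^q<2\ell$. Both times have $q$-labels, say $(a,f)$ and $(a',f')$, with $|a-a'|\leq1$. Moreover,
$$
K(s,t)\leq2^pQ^{p/2}\prod_{l>d}2^{-(f_l\vee f'_l)}=2^pQ^{p/2}\,2^{-(\|f\|_1+\|f'\|_1+\|f-f'\|_1)/2}.
$$
Sum over all pairs. Using $2\psi\psi'\leq\psi^2+\psi'^2$ and the summability of $2^{-\|f\|_1/2}$ on $\mathbb Z^p$, we get
\begin{equation}\label{schur}
I\leq C_0Q^{p/2}\sum_{q,a,f}\psi_q(a,f)^2,
\end{equation}
where $C_0\geq1$ depends only on $p$.

Expand the squares in (\ref{schur}). If $s$ and $t$ share a $q$-label $(a,f)$, then $2^q\geq\ell$, $f_{d+1}=q$, and $2^{f_l}\geq\rho_l(s)\vee\rho_l(t)\vee\ell$ for all $l>d$. The factor of $K$ with $l=d+1$ has denominator $\ell$, so
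$$
Q^{p/2}2^{-\|f\|_1}\leq\ell\,2^{-q}K(s,t).
$$
The sum of $\ell2^{-q}$ over the possible $q$ is at most $2$. If the pair is not close, a shared label forces $2^q>A\ell$, and the sum is at most $2/A$. Hence
$$
I\leq2C_0I_A+\frac{2C_0}{A}\,I .
$$
Taking $A=4C_0$ gives $I\leq4C_0I_A\leq C|\nu|$. The last assertion of the lemma follows from the Borel--Cantelli lemma. \eop

\noindent{\bf A.2\quad Proof of Lemma \ref{low}}
\medskip

The passage from single scales to infinitely many times follows Kochen and Stone \cite{ks}. Constants here may depend on $\varepsilon$, $J$ and $U$. If $k<d$, add $d-k$ independent fictitious leaders with $\rho_j=1$, which leaves the kernel equal to one. So assume $k\geq d$.

Write $c_Q=\cp_Q(E,\rho)$. Keep only the scales with $c_Q>0$ and with $\log_2Q$ of one parity, chosen so that $\sum c_Q$ still diverges. For each such $Q$ there is a probability measure $\mu_Q$, of energy at most $C/c_Q$, on a part of $E_Q$ where a single permutation sorts $\rho$. When working at scale $Q$ we number the leaders in that order, and put
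$$
\beta_l(t)=\rho_l(t)\wedge\sqrt Q,\qquad p_t=\prod_{l>d}\frac{\beta_l(t)}{\sqrt Q}.
$$

Fix affinely independent points $\pi_1,\dots,\pi_d$ of norm at most one in $v_0^\perp$. Choose $\varepsilon'\in(0,1)$ such that any $d$ points within $\varepsilon'$ of them, respectively, span a hyperplane with a unit normal within $\varepsilon$ of $v_0$. For $t$ in the support of $\mu_Q$, let $\Omega'_t$ be the event that
\begin{itemize}
\item $|y_j(t)-\sqrt Q\pi_j|\leq\varepsilon'\sqrt Q$ for $j\leq d$, and
\item $0\leq\ip{v}{y_l(t)}-\alpha\leq\varepsilon\beta_l(t)$ for $l>d$, where $H_t=\{\ip{v}{\cdot}=\alpha\}$ is spanned by the first $d$ leaders and $v$ is its unit normal near $v_0$.
\end{itemize}
This event implies (i). Let $\Omega_t$ be its intersection with (ii).

Condition (ii) has a fixed positive probability. Given the velocities in (ii), the positions $y_j(t)$ are independent. For large $Q$ their densities are at least $cQ^{-d/2}$ on the ball of radius $4\sqrt Q$, by Lemma \ref{rw}(b). Once the first $d$ leaders are placed, the region allowed for leader $l$ meets this ball in volume at least $c\beta_l(t)Q^{(d-1)/2}$. Thus $\PP(\Omega_t)\geq cp_t$.

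Let $s\leq t$ belong to the same scale. Condition on the paths of the first $d$ leaders, which fixes $H_s$ and $H_t$. By Lemma \ref{rw}(a), leader $l>d$ meets both of its constraints with probability at most
$$
\frac C{\sqrt Q}\min\Big\{\beta_l(s),\ \beta_l(t),\ \frac{\beta_l(s)\beta_l(t)}{\sqrt{t-s}}\Big\}
=C\,\frac{\beta_l(s)\beta_l(t)}{Q}\cdot\frac{\sqrt Q}{\beta_l(s)\vee\beta_l(t)\vee\sqrt{t-s}}.
$$
Hence $\PP(\Omega_s\cap\Omega_t)\leq Cp_sp_tK_Q(s,t)$.

If instead $s$ and $t$ belong to scales $Q<Q'$, then $t-s\geq Q'/2$. The same conditioning gives $\PP(\Omega'_s)\leq Cp_s$ and $\PP(\Omega'_t\mid\F_s)\leq Cp_t$. So $\PP(\Omega_s\cap\Omega_t)\leq Cp_sp_t$.

Given a large $Q_0$, choose $Q_1$ with $Z\triangleq\sum_{Q_0\leq Q\leq Q_1}c_Q\geq1$, and set
$$
Y=\sum_{Q_0\leq Q\leq Q_1}c_Q\sum_t\frac{\mu_Q(t)}{p_t}\,1_{\Omega_t}.
$$
Then $\EE Y\geq cZ$ and $\EE Y^2\leq C(Z+Z^2)$. By the Cauchy--Schwarz inequality, $\PP(Y>0)\geq c$, uniformly in $Q_0$. So infinitely many $\Omega_t$ occur with positive probability. This event is unchanged by finite permutations of the independent, identically distributed vectors $(\xi_1(m),\dots,\xi_k(m))$, $m\geq0$. By the Hewitt--Savage law \cite{dur}, it has probability one. \eop

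\end{document}
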